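\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\pE}{\tilde{\mathbb E}}
\newcommand{\cM}{\mathcal M}
\newcommand{\cA}{\mathcal A}
\newcommand{\SoS}{\mathrm{SoS}}
\DeclareMathOperator{\sep}{sep}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\ext}{ext}
\DeclareMathOperator{\Tr}{Tr}

\title{A Tight Sum-of-Squares Lower Bound for Planted Clique\\ at Degrees Between $\frac76\log_2 n$ and $\frac43\log_2 n$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
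We determine, up to polylogarithmic factors, the value of the degree $d$ Sum-of-Squares relaxation of the clique problem on $G(n,1/2)$ when $d=\delta\log_2 n$ and $7/6\le\delta\le4/3$. With high probability it is $n^{\alpha(\delta)}$, where
\[
\alpha(\delta)=\tfrac18\Big(2-3\delta+\sqrt{4-4\delta+3\delta^2}\Big).
\]
Hence, for fixed $0<w\le1/23$, the degree needed to refute a clique of size $n^w$ is
\[
\Big(\tfrac23-4w+\tfrac23\sqrt{1+12w^2}\Big)\log_2n+O(\log\log n).
\]
At smaller degrees the same construction gives a lower bound of at least $n^{1/2-\sqrt\delta/2}/\mathrm{polylog}(n)$, which we do not claim to be tight. The lower bounds hold even when the clique size is imposed as a polynomial equation, provided that this size is at least $d$. The construction truncates the pseudo-calibrated moments by the structure of each Fourier character, in place of its number of vertices.
\end{abstract}

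\tableofcontents

\section{Introduction}

In the \emph{planted clique} problem \cite{Jer92,Kuc95}, a clique of size $\omega$ is hidden in a random graph $G(n,1/2)$. Polynomial-time algorithms find it when $\omega=\Omega(\sqrt n)$ \cite{AKS98}, and for smaller polynomial sizes the known algorithms take time $n^{\Theta(\log n)}$. Much of the evidence that this cost is necessary comes from lower bounds for semidefinite hierarchies. For the Lov\'asz--Schrijver hierarchy, Feige and Krauthgamer \cite{FK03} found the answer: after $r$ rounds the value is about $\sqrt{n/2^r}$.

The Sum-of-Squares (SoS) hierarchy is less well understood. Write $\SoS_d(G)$ for its value at degree $d$. Following the bounds of \cite{MPW15,DM15,HKP15,RS15}, Barak, Hopkins, Kelner, Kothari, Moitra and Potechin \cite{BHK19} proved that with high probability
\begin{equation}\label{eq:bhk}
\SoS_d(G)\ge n^{1/2-c\sqrt{d/\log n}}
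\end{equation}
for an unspecified constant $c$. Their solution has the right clique size only in pseudo-expectation. Pang \cite{Pan21} imposed $\sum_ix_i=\omega$ as a polynomial equation and reached degree $\Omega(\epsilon^2\log n/\log\log n)$ for $\omega=n^{1/2-\epsilon}$. More recently, the bounds at degree two \cite{PX26} and degree four \cite{XFQT26} have been sharpened, and \eqref{eq:bhk} has been extended to several disjoint cliques \cite{MR26}.

These results show that the value is $n^{1/2-o(1)}$ when $d=o(\log n)$. They do not identify the exponent when $d=\delta\log n$, which is the scale at which SoS refutes cliques of size $n^{1/2-\epsilon}$. We determine it on an interval of values of $\delta$. Logarithms are to base two, and we put
\[
\alpha(\delta)=\frac{2-3\delta+\sqrt{4-4\delta+3\delta^2}}8,\qquad
\alpha_0(\delta)=\frac12-\frac{\sqrt{4\delta-\delta^2}}4 .
\]

\begin{theorem}[Main Theorem]\label{thm:main}
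There is an absolute constant $C$ with the following property. Let $d=d(n)=\delta\log n$ be even, with $2\le d\le\frac43\log n$. With high probability over $G\sim G(n,1/2)$:
\begin{enumerate}
\item[(i)] For every real $\omega$ with $d\le\omega\le n^{\min\{\alpha(\delta),\alpha_0(\delta)\}}/\log^Cn$, there is a degree $d$ pseudo-expectation for the clique problem on $G$ that satisfies the equation $\sum_ix_i=\omega$.
\item[(ii)] If $\delta\ge1$, then $\SoS_d(G)\le n^{\alpha(\delta)}\log^Cn$.
\item[(iii)] If $\delta\ge7/6$, then
\[
n^{\alpha(\delta)}/\log^Cn\ \le\ \SoS_d(G)\ \le\ n^{\alpha(\delta)}\log^Cn .
\]
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:degree}
Fix $0<w\le1/23$. With high probability, the least degree at which SoS refutes a clique of size $n^w$ in $G(n,1/2)$ is
\[
\Big(\tfrac23-4w+\tfrac23\sqrt{1+12w^2}\Big)\log n+O(\log\log n).
\]
This holds whether the size is imposed in pseudo-expectation or as a polynomial equation.
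\end{corollary}

Part (i) also strengthens the earlier bounds at smaller degrees. Since $\min\{\alpha,\alpha_0\}\ge\frac12-\frac12\sqrt\delta$, it gives \eqref{eq:bhk} with $c=\frac12+o(1)$. For fixed $0<\epsilon<1/2$, it shows that degree $3\epsilon^2\log n$ fails to refute the equation $\sum_ix_i=n^{1/2-\epsilon}$. This removes the factor $\log\log n$ from Pang's theorem.

\begin{remark}[Scope]
Our results concern refutation, that is, certifying that a random graph has no large clique. The upper and lower bounds are shown to match for $7/6\le\delta\le4/3$. We do not determine the exponent for small $\delta$, and so we do not determine the leading constant in the degree when $\omega$ is close to $\sqrt n$.
\end{remark}

\section{Planted Clique at Logarithmic Degree}\label{sec:log}

\subsection{Pseudo-expectations}

Throughout, $d=2k$ and $X=\sum_ix_i$. Polynomials are reduced modulo $x_i^2=x_i$, and $x_A=\prod_{i\in A}x_i$.

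\begin{definition}
A \emph{degree $d$ pseudo-expectation} for $G$ is a linear functional $\pE$ on polynomials of degree at most $d$ such that
\begin{enumerate}
\item $\pE1=1$;
\item $\pE x_A=0$ if $A$ is not a clique of $G$;
\item $\pE p^2\ge0$ if $\deg p\le k$.
\end{enumerate}
The maximum of $\pE X$ over these functionals is $\SoS_d(G)$. We say that $\pE$ \emph{satisfies $X=\omega$} if $\pE[(X-\omega)p]=0$ whenever $\deg p<d$.
\end{definition}

\subsection{Where the Exponent Comes From}

This subsection is informal; the proof is in Section~\ref{sec:upper}. For an $s$-clique $S$, let $X_S$ be the sum of $x_i$ over the common neighbors $i$ of $S$. If $\pE$ imitates a clique of size $\omega$, then Cauchy--Schwarz forces
\[
\sum_S\pE\binom{X_S}k^2
\]
to be at least about $\omega^{2k+s}$. Expanding the square gives a sum over pairs $I,J$ of $k$-sets. The pairs with $I=J$ can supply only $\omega^kn^s2^{-ks-s^2/2}$. By a spectral bound, the disjoint pairs can supply only $\omega^k(n2^{-(3k+s)/2})^{(k+s)/2}$. A log-convexity argument disposes of the other pairs. Choosing $s$ to balance the two quantities gives $\omega\le n^{\alpha(\delta)}$, up to polylogarithmic factors.

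This test is related to Kelner's obstruction to the Feige--Krauthgamer moments, reported in \cite{HKP15}. Here it is applied to an arbitrary pseudo-expectation. The spectral step generalizes the usual bound on the theta function of a random graph \cite{Juh82}.

\section{An Overview of the Lower Bound}

Pseudo-calibration \cite{BHK19} gives the character $\chi_T$ the coefficient $q^{|A\cup V(T)|}$ in $\pE x_A$, where $q\approx\omega/n$ and $V(T)$ is the set of endpoints of the edge set $T$. The resulting series must be truncated. Write $nq^2\approx2^{-\tau}$. The characters on $u$ vertices have total squared mass about $2^{\binom u2-\tau u}$, which decreases until $u=\tau$ and then grows.

In \cite{BHK19} the series is cut at a number of vertices that is much larger than $d$. This is not possible in the tight range, where $d>\tau$. We keep $\chi_T$ when the edges of $T$ fit into three sets. One is a \emph{core}, which contains $A$ and at most $\sigma$ further vertices. The other two have at most $\tau$ vertices each and meet only in the core. At the optimum, $\sigma$ is the number $s$ of Section~\ref{sec:log}. Truncations that depend on structure have been used before, notably the connected truncation of \cite{JPRTX21}.

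The analysis uses the ribbons and leftmost separators of \cite{BHK19}, and a recursion on intersection terms modeled on theirs. Three changes keep the constant in the exponent.
\begin{enumerate}
\item We bound whole families of ribbons by one trace computation. A potential edge then costs $\sqrt2$, where the triangle inequality would charge $2$. The computation extends the method of \cite{AMP16}, and resembles that of \cite{JPRTX21} in counting the edges inside a separator.
\item We factor the moment matrix from one side only. This proves invertibility for all small $q$, and positivity follows by continuity.
\item We obtain the equation $X=\omega$ by averaging over $q$ against a smooth density.
\end{enumerate}

\section{Preliminaries}

\subsection{General Notation}

We write $\ell=\log n$ and $\kappa=k/\ell=\delta/2$, and assume that $n$ is large. High probability means probability $1-o(1)$. We use $(t)_m$ for the falling factorial, $\circ$ for the entrywise product and $\|\cdot\|$ for the spectral norm. Matrices are indexed by sets of at most $k$ vertices, and $\Pi$ is the coordinate projector onto the cliques among the indices in use.

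Let $\chi_e=1$ if $e$ is an edge of $G$ and $\chi_e=-1$ otherwise, and let $\chi_T=\prod_{e\in T}\chi_e$. The sum of $\chi_T$ over $T\subseteq\binom A2$ is $2^{\binom{|A|}2}$ if $A$ is a clique, and is zero otherwise. Thus a Fourier expansion whose coefficients do not depend on the edges inside $A$ vanishes unless $A$ is a clique.

\subsection{Ribbons and Separations}

A \emph{ribbon} $\rho=(I,J,W,T)$ is a graph with vertex set $W\subseteq[n]$ and edge set $T$, together with a left end $I\subseteq W$ and a right end $J\subseteq W$. Vertices outside $I\cup J$ are \emph{interior}. The ribbon is \emph{proper} if no interior vertex is isolated, and \emph{trivial} if $I=J=W$. We write $|\rho|=|W|$. The matrix $[\rho]$ has entry $\chi_T$ in position $(I,J)$ and zeros elsewhere.

A \emph{cover} of $\rho$ is a pair $(Y,Z)$ of subsets of $W$ such that $I\subseteq Y$, $J\subseteq Z$, and each edge lies inside $Y$ or inside $Z$. It is a \emph{separation} if $Y\cup Z=W$, which is automatic for proper ribbons. Its \emph{sides} are $Y$ and $Z$, and its \emph{order} is $|Y\cap Z|$. The least order of a separation is denoted $\sep(\rho)$. Note that $\sep(\rho)\le\min\{|I|,|J|\}$.

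\subsection{Norms of Sums of Ribbons}

A \emph{string} is a sequence $(\rho_1,\dots,\rho_t)$ of ribbons in which each right end equals the next left end. Its \emph{type} lists, for each $i$, the numbers $u_i=|\rho_i|$, $|I_i|$, $|J_i|$ and $r_i=|I_i\cap J_i|$. A cover $(Y,Z)$ of $\rho_i$ is \emph{compatible} if $Z$ contains all vertices that $\rho_i$ shares with $\rho_{i+1},\dots,\rho_t$.

For a graph $F$ on a set of $u$ vertices, let $e_F(Y)$ count its edges inside $Y$, and put
\[
\val_F(Y,Z)=n^{u-(|Y|+|Z|)/2}\,2^{(e_F(Y)+e_F(Z))/2}.
\]

\begin{lemma}\label{lem:norm}
Fix a type with $t\le\ell$ and all $u_i\le5\ell$. Fix graphs $F_i$ on $[u_i]$, and view $F_i$ as a graph on $W_i$ through the increasing bijection. Let $\mathcal S$ be a fixed set of strings of this type with $T_i\subseteq F_i$, and give each string a fixed coefficient $c\in[-1,1]$. Let $v_i$ be the maximum of $\val_{F_i}$ over the strings in $\mathcal S$ and the compatible covers of their $i$th ribbons. With probability at least $1-2^{-\ell^3}$,
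\[
\Big\|\sum_{\mathcal S}c\,[\rho_1]\cdots[\rho_t]\Big\|\le2\prod_{i=1}^t\ell^{6(u_i-r_i)}v_i .
\]
\end{lemma}

The proof is in Appendix~\ref{app:norm}. We apply the lemma to $2^{O(\ell\log\ell)}$ families in total, so with high probability all of these applications hold together.

\section{The Pseudo-expectation}\label{sec:def}

\begin{center}
\fbox{\begin{minipage}{0.95\textwidth}
\textbf{Parameters.} Until the end of Section~\ref{sec:psd}, $\tau$ is an integer and
\[
\beta=\ell-\tau,\quad\omega_0=2^{\beta/2},\quad q_0=\omega_0/n,\quad\sigma=\min\{\tau-k,\,2\tau-3k\},\quad K=\ell^{100}.
\]
We assume
\begin{equation}\label{eq:cond}
\tau\ge\tfrac32k,\qquad\beta k\le\tfrac12(\tau-k)^2,\qquad\beta(k-\sigma)\le\sigma k,\qquad\omega_0\ge K^2 .
\end{equation}
We also put $q_1=q_0/K$ and $\omega=nq_1/4=\omega_0/(4K)$.
\end{minipage}}
\end{center}

In particular $\tau\le\ell$, $\sigma\ge0$ and $nq_0^2=2^{-\tau}$. Define
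\[
\phi(u)=\binom u2-\tau u,\qquad\psi(u)=2^{\phi(u)/2}.
\]
The function $\phi$ is convex, and it decreases on $\{0,\dots,\tau\}$. Direct computation and \eqref{eq:cond} give
\begin{equation}\label{eq:phi1}
\phi(u)-\phi(k)\le-\tfrac12(u-k)(2\tau-k-u)\quad(u\ge k),\qquad\phi(\tau)-\phi(k)\le-\beta k .
\end{equation}
We also have
\begin{equation}\label{eq:phi2}
\phi(u)+\phi(u')-\phi(m)\le\phi(\tau)\qquad\text{if }m\le u,u'\le\tau\text{ and }u+u'-m\ge\tau .
\end{equation}
To see this, lower $u'$ to $m+\tau-u$ and use convexity.

\subsection{The Moments}

Parametrize the interval $[q_1/2,q_1]$ by $q=q_1(z+3)/4$ with $z\in[-1,1]$. Put $f=(1-z^2)^N$, where $N=\lceil\ell^2\rceil$. All integrals are over this interval, with respect to $q$. Let $c_d(u)=\int q^uf$.

\begin{definition}
Let $B$ be a set of $d$ vertices and $T$ a set of edges. The pair $(B,T)$ is \emph{admissible} if there are vertex sets $Q\supseteq B$, $U_1$ and $U_2$ with
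\[
|Q|\le d+\sigma,\qquad|U_1|,|U_2|\le\tau,\qquad U_1\cap U_2\subseteq Q,
\]
such that each edge of $T$ lies inside one of the three sets. Define
\[
y_B=\sum_{T:\,(B,T)\text{ admissible}}c_d(|B\cup V(T)|)\,\chi_T,\qquad
y_A=\frac1{\omega-|A|}\sum_{i\notin A}y_{A\cup\{i\}}\quad(|A|<d).
\]
\end{definition}

Admissibility does not depend on the edges inside $B$. Hence $y_B$ vanishes unless $B$ is a clique, and by downward induction the same holds for $y_A$. The second formula says exactly that the functional $x_A\mapsto y_A$ satisfies $X=\omega$.

Let $\cM$ be the matrix $(y_{I\cup J})$ indexed by sets of size exactly $k$. The main work is the following lemma.

\begin{lemma}\label{lem:psd}
Under \eqref{eq:cond}, with high probability $\cM$ is positive definite on the coordinates indexed by $k$-cliques.
\end{lemma}

\subsection{Proof of the Main Theorem}

We use the Chu--Vandermonde identity in the form
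\begin{equation}\label{eq:vand}
\prod_{t=1}^j\frac{\xi-d+t}{\zeta-d+t}=\sum_{i=0}^j\binom ji\prod_{t=1}^i\frac{\xi-\zeta-t+1}{\zeta-d+t}.
\end{equation}
Let $\Gamma_i(I,J)=\binom{|I\cap J|}i$. This is a Gram matrix, so entrywise multiplication by $\Gamma_i$ preserves positive semidefiniteness.

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Put
\[
a=1-2\alpha(\delta)=\tfrac12\big(1+3\kappa-\sqrt{1-2\kappa+3\kappa^2}\big),\qquad
a_0=1-2\alpha_0(\delta)=\sqrt{2\kappa-\kappa^2}.
\]
Then $a$ is the smaller root of
\begin{equation}\label{eq:root}
(1-a)(4\kappa-2a)=\kappa(2a-3\kappa),
\end{equation}
and $a\ge3\kappa/2$ because $\kappa\le2/3$. Take $\tau=\lceil\ell\max\{a,a_0\}\rceil$, so that $\omega_0\ge n^{\min\{\alpha,\alpha_0\}}/\sqrt2$.

We check \eqref{eq:cond}. The first condition follows from $a\ge3\kappa/2$. The second is equivalent to $\tau\ge a_0\ell$. The fourth holds unless the range in (i) is empty, provided $C\ge300$. If $\tau\ge2k$, then $\sigma\ge k$ and the third condition is trivial. Otherwise it reads $(\ell-\tau)(4k-2\tau)\le k(2\tau-3k)$. This is an equality at $a\ell$, and from there to $\min\{2k,\ell\}$ the left side decreases while the right side increases.

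Consider the functional $x_A\mapsto y_A$. Modulo $X-\omega$, each polynomial of degree at most $k$ equals a combination of the monomials $x_I$ with $|I|=k$. So Lemma~\ref{lem:psd} shows that the functional is nonnegative on squares. With high probability $G$ has a $k$-clique, and then $\binom\omega k^2y_\emptyset=\mathbf 1^\top\cM\mathbf 1>0$. Dividing by $y_\emptyset$ gives a pseudo-expectation that satisfies $X=\omega$.

Finally, let $d\le\omega'\le\omega-k$ and put $y'_A=y_A(\omega')_{|A|}/(\omega)_{|A|}$. These moments satisfy $X=\omega'$ and the clique constraints. Apply \eqref{eq:vand} with $\xi=\omega$, $\zeta=\omega'$ and $j=|I\cap J|$. It shows that the matrix $(y'_{I\cup J})_{|I|=|J|=k}$ is a nonnegative combination of the matrices $\Gamma_i\circ\cM$. Positivity follows as before, and these values of $\omega'$ cover the range in (i).
\end{proof}

Part (ii) is proved in Section~\ref{sec:upper}.

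\begin{proof}[Proof of Theorem~\ref{thm:main}(iii) and Corollary~\ref{cor:degree}]
Substituting $a_0$ into the quadratic \eqref{eq:root} and squaring shows that, for $\kappa\ge1/2$, the inequality $a_0\le a$ is equivalent to
\[
37\kappa^3-32\kappa^2+20\kappa-8\ge0 .
\]
This cubic is increasing, and it is positive at $\kappa=7/12$. So $\alpha\le\alpha_0$ for $\delta\ge7/6$, and (iii) follows from (i) and (ii). When the range in (i) is empty, the lower bound holds because $G$ has a clique of size $d$ with high probability.

On $[7/6,4/3]$ we have $\alpha'\le-1/4$. Also $\alpha(7/6)>1/23$ and $\alpha(4/3)=0$. The solution of $\alpha(\delta)=w$ is $\delta=\frac23-4w+\frac23\sqrt{1+12w^2}$. Apply (i) and (ii) at even degrees a large constant times $\log\log n$ below and above $\delta\log n$. The corollary follows because the relaxations become stronger as $d$ grows.
\end{proof}

\subsection{Plan for Positivity}

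Call a ribbon \emph{short} if $|\rho|+\sep(\rho)\le\tau+\min\{|I|,|J|\}$, and \emph{long} otherwise. A long ribbon has more than $\tau$ vertices. In a short ribbon, both sides of each minimum separation have at most $\tau$ vertices. For $q=\theta q_0$ with $0<\theta\le1/K$, define the symmetric matrix
\[
M^q=\sum_{\substack{\rho\text{ proper and short}\\|I|,|J|\le k}}q^{|\rho|}[\rho].
\]
It vanishes outside the rows and columns indexed by cliques. Section~\ref{sec:factor} factors $M^q$. Section~\ref{sec:psd} shows that $M^q$ is positive definite on cliques and then compares it with $\cM$.

\section{Approximate Factorization of $M^q$}\label{sec:factor}

\subsection{Leftmost Separations}

Order the separations of a ribbon by writing $(Y,Z)\le(Y',Z')$ if $Y\subseteq Y'$ and $Z\supseteq Z'$. Any two separations have a meet $(Y\cap Y',Z\cup Z')$ and a join $(Y\cup Y',Z\cap Z')$. The order of a separation is $|Y|+|Z|-|W|$, so the orders of the meet and the join have the same sum as the two original orders. Hence there is a least separation of minimum order, the \emph{leftmost} one.

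Call a ribbon \emph{left} if $(W,J)$ is its only separation of order at most $|J|$. Call it \emph{linked} if $\sep(\rho)=|I|$. Neither property depends on the edges inside an end. A left ribbon is proper, since an isolated interior vertex could be moved to the right side. It has $|I|>|J|$ unless it is trivial, since $(I,W)$ is a separation.

\begin{lemma}\label{lem:sep}
Let $(Y,Z)$ be a separation of $\rho$ and let $S=Y\cap Z$. Let $\rho_Y$ and $\rho_Z$ be the ribbons induced on $Y$ and $Z$, with ends $(I,S)$ and $(S,J)$.
\begin{enumerate}
\item[(a)] $(Y,Z)$ is leftmost if and only if $\rho_Y$ is left and $\rho_Z$ is linked.
\item[(b)] If $\rho_Y$ is left, then $\rho$ is left if and only if $\rho_Z$ is left.
\item[(c)] If $\rho_Y$ is left, then $\rho$ is proper if and only if $\rho_Z$ is proper.
\end{enumerate}
\end{lemma}

We prove this in Appendix~\ref{app:sep}. Put $\mu_s=q^s2^{\binom s2}$, and let $\mu$ be the diagonal matrix with entries $\mu_{|S|}$. In the setting of the lemma,
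\begin{equation}\label{eq:split}
q^{|\rho|}[\rho]=\mu_{|S|}^{-1}\sum_{\lambda,\gamma}q^{|\lambda|+|\gamma|}[\lambda][\gamma].
\end{equation}
Here $\lambda$ and $\gamma$ agree with $\rho_Y$ and $\rho_Z$ except on the edges inside $S$. The sum is over the $2^{\binom{|S|}2}$ ways of writing the edge set of $\rho$ inside $S$ as a symmetric difference of two edge sets.

\subsection{Iterating the Factorization}

In this subsection, the ribbons in a string have at most $\tau$ vertices and ends of size at most $k$. Let
\[
L=\sum_{\lambda\text{ left}}q^{|\lambda|}[\lambda]\,\mu^{-1}.
\]
Its columns indexed by non-cliques are zero.

\begin{definition}
A \emph{chain} of length $t$ is a string $(\gamma_t,\dots,\gamma_0)$ with the following properties. The ribbon $\gamma_0$ is proper and linked. For $i\ge1$, let $B_i$ be the set of vertices that $\gamma_i$ shares with $\gamma_{i-1},\dots,\gamma_0$. Then $\gamma_i$ is left, $B_i$ strictly contains its right end, and $\gamma_i$ becomes linked when its right end is replaced by $B_i$.
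\end{definition}

Write $S_i$ for the left end of $\gamma_i$, and put $s_i=|S_i|$ and $u_i=|\gamma_i|$. For $i\ge1$ the left ribbon $\gamma_i$ is nontrivial. Thus $s_0<s_1<\dots<s_t$, and so $t\le k$. Define
\[
R_t=\sum_{\text{chains of length }t}q^{u_t+\dots+u_0}[\gamma_t]\mu^{-1}[\gamma_{t-1}]\cdots\mu^{-1}[\gamma_0],\qquad R=\sum_{t=0}^k(-1)^tR_t .
\]
The product $LR_t$ is a sum over strings $(\lambda,\gamma_t,\dots,\gamma_0)$. Let $P_t$ be the part in which $\lambda$ meets the chain only in $S_t$. For $t\ge1$, let $E_t$ be the part of $P_t$ in which $|\lambda|+u_t-s_t>\tau$.

\begin{lemma}\label{lem:factor}
We have $LR=P_0+\sum_{t=1}^k(-1)^tE_t$. Moreover, $P_0$ is the sum of $q^{|\rho|}[\rho]$ over the proper ribbons with ends of size at most $k$ whose leftmost separation has both sides of size at most $\tau$.
\end{lemma}

\begin{proof}
The description of $P_0$ follows from Lemma~\ref{lem:sep}(a),(c) and \eqref{eq:split}.

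Consider a term of $LR_t-P_t$. Here $\lambda$ meets the chain in a set $B\supsetneq S_t$. Take the leftmost separation of $\lambda$ with its right end replaced by $B$. This is also a separation of $\lambda$ itself. Use \eqref{eq:split} to split $\lambda$ along it into $\lambda'$ and $\gamma_{t+1}$. By Lemma~\ref{lem:sep}(a), $\lambda'$ is left, and $\gamma_{t+1}$ is linked when its right end is replaced by $B$. By (b), $\gamma_{t+1}$ is left. Also $\lambda'$ meets the extended chain only in $S_{t+1}$. So we obtain terms of $P_{t+1}$.

Conversely, glue the first two ribbons in a term of $P_{t+1}$. By (b) the result is left, and by (a) the procedure above splits it at the same place. The glued ribbon occurs in $L$ exactly when it has at most $\tau$ vertices. Therefore $LR_t=P_t+P_{t+1}-E_{t+1}$, and the alternating sum telescopes.
\end{proof}

\section{Positivity of $\cM$}\label{sec:psd}

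Let $D$ be the diagonal matrix with entries $\psi(|I|)$. We have $\mu_s=(\theta/\omega_0)^s\psi(s)^2$, so
\begin{equation}\label{eq:scaled}
D^{-1}LRD^{-1}=\bar L\Lambda\bar R,\qquad\bar L=D^{-1}LD,\quad\bar R=D\mu^{-1}RD^{-1},
\end{equation}
where $\Lambda$ is diagonal with entries $(\theta/\omega_0)^{|S|}$.

Put $\phi_F(Y)=e_F(Y)-\tau|Y|$, and note that $\phi_F(Y)\le\phi(|Y|)$. A separation $(Y,Z)$ of order $x$ in a ribbon on $u$ vertices satisfies
\begin{equation}\label{eq:val}
q^u\val_F(Y,Z)=\theta^u\omega_0^{-x}\,2^{(\phi_F(Y)+\phi_F(Z))/2}.
\end{equation}

Within each type, the matrices below depend on $\theta$ only through a scalar factor. So the bounds in this section hold, with high probability, for all $0<\theta\le1/K$ simultaneously.

\subsection{The Factors Are Well-Conditioned}

\begin{lemma}\label{lem:factors}
With high probability, $\|\bar L-\Pi\|=o(1)$, $\|\bar R-\Pi\|=o(1)$, and
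\[
\sum_{t\ge1}\|D^{-1}E_tD^{-1}\|=o\big((\theta/\omega_0)^k\big).
\]
\end{lemma}

\begin{proof}
We apply Lemma~\ref{lem:norm} to each type, with every $F_i$ complete. Convexity gives $\phi(|Y|)+\phi(|Z|)\le\phi(u)+\phi(x)$. So if $u\le\tau$ and $x\ge s$, then \eqref{eq:val} gives
\begin{equation}\label{eq:piece}
q^u\val_F(Y,Z)\le\mu_s\,\theta^{u-s}\,\frac{\psi(u)}{\psi(s)} .
\end{equation}
This applies to $\gamma_i$ with $s=s_i$, because its compatible covers have $Z\supseteq B_i$ when $i\ge1$. It applies to $\lambda$ with $s$ equal to the size of its right end. Let $g$ be the sum of $u-s$ over the ribbons of the string.

We first bound the combinatorial factors. Since $|B_i|\ge s_i$, a chain has at most $s_0+\sum_i(u_i-s_i)$ distinct vertices. Hence $t\le s_t-s_0\le g$. Each ribbon satisfies $u-r\le(u-|I|)+(u-|J|)$. This is at most $2(u-s)$ for $\lambda$ and $\gamma_0$, and it equals $2(u_i-s_i)+s_i-s_{i-1}$ for $\gamma_i$ with $i\ge1$. So the sum of $u-r$ over the string is at most $3g$. For $g\ge1$ there are at most $\ell^{13g}$ types with that value of $g$. The factors from Lemma~\ref{lem:norm} and the count of types therefore total at most $2\ell^{31g}$, and
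\[
\sum_{g\ge1}2\ell^{31g}\theta^{g/3}=o(1).
\]
The terms with $g=0$ are single trivial ribbons, and they contribute $\Pi$ to each of $\bar L$ and $\bar R$. It remains to multiply the bounds \eqref{eq:piece}.

For $\bar L$, the product is $\theta^g\psi(|\lambda|)/\psi(|I|)\le\theta^g$.

For $\bar R$, let $m$ be the size of the right end of $\gamma_0$. The product is
\[
\theta^g\cdot\frac{\psi(s_t)}{\psi(s_0)}\cdot\frac{\psi(u_0)}{\psi(m)}\cdot\prod_{i=1}^t\frac{\psi(u_i)}{\psi(s_i)}\le\theta^g,
\]
because each ratio is at most one.

For $D^{-1}E_tD^{-1}$, multiply these two expressions by $(\theta/\omega_0)^{s_t}$, and keep the ratio with $i=t$. By \eqref{eq:phi2} and \eqref{eq:phi1}, the result is at most
\[
\theta^{g+s_t}\,\frac{\psi(|\lambda|)\,\psi(u_t)}{\psi(|I|)\,\psi(s_t)}\le\theta^{g+s_t}\,\frac{\psi(\tau)}{\psi(k)}\le\theta^{g+s_t}\omega_0^{-k}.
\]
Here $g\ge1$ and $g+s_t\ge|\lambda|+u_t-s_t>\tau\ge\frac32k$. So the last expression is at most $\theta^{g/3}(\theta/\omega_0)^k$.
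\end{proof}

\subsection{Truncation Errors Are Small}

A \emph{frame} of a ribbon is a triple $(Q,U_1,U_2)$ of subsets of $W$ with
\[
|Q\setminus I|,\,|Q\setminus J|\le k+\sigma,\qquad|U_1|,|U_2|\le\tau,\qquad U_1\cap U_2\subseteq Q,
\]
such that each edge lies inside one of the three sets. If a minimum separation $(Y,Z)$ has both sides of size at most $\tau$, then $(Y\cap Z,Y,Z)$ is a frame. A proper ribbon with a frame has at most $(2k+\sigma)+2\tau+2k\le5\ell$ vertices.

Call a separation \emph{good} if both sides have at most $\tau$ vertices and $Y\cap Z$ contains at most $\sigma$ interior vertices.

\begin{lemma}\label{lem:error}
Let $\mathcal E$ be a fixed set of proper ribbons with ends of size at most $k$, each of which has a frame. Suppose that each of them either is long, or has $|I|=|J|=k$ and no good separation. Fix coefficients $c_\rho\in[-1,1]$. With high probability,
\[
\Big\|D^{-1}\Big(\sum_{\rho\in\mathcal E}c_\rho q^{|\rho|}[\rho]\Big)D^{-1}\Big\|\le\ell^{-k}(\theta/\omega_0)^k .
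\]
\end{lemma}

\begin{proof}
Choose a frame for each ribbon, and let $F$ be the union of the complete graphs on its three sets. Vertices outside $Q$ have degree less than $\tau$ in $F$. Put $u=|\rho|$ and $j=|I\cap J|$. For a separation $(Y,Z)$ of order $x$, define
\[
\Delta_Y=\phi_F(Y)-\phi(|I|),\qquad\Delta_Z=\phi_F(Z)-\phi(|J|),\qquad\Delta=\beta(k-x)+\Delta_Y+\Delta_Z .
\]
By \eqref{eq:val},
\begin{equation}\label{eq:errval}
\frac{q^u\val_F(Y,Z)}{\psi(|I|)\psi(|J|)}=(\theta/\omega_0)^k\,\theta^{u-k}\,2^{\Delta/2}.
\end{equation}

If $|Y|\le\tau$, then $\Delta_Y\le0$. We claim that
\begin{equation}\label{eq:bigside}
\Delta_Y\le-\beta\max\{k-x,0\}\qquad\text{if }|Y|>\tau .
\end{equation}
Delete vertices of $Y\setminus Q$ one at a time, until either $\tau$ vertices remain or all remaining vertices lie in $Q$. No deletion decreases $\phi_F$. If $v$ vertices remain, then $\Delta_Y\le\phi(v)-\phi(k)$. When $v=\tau$, the claim follows from \eqref{eq:phi1}. Otherwise
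\[
\tau<v\le|Q\setminus J|+|J\cap Y|\le k+\sigma+\min\{x,k\}.
\]
The function $\frac12(v-k)(2\tau-k-v)-\beta(2k+\sigma-v)$ is concave in $v$. It is nonnegative at $v=\tau$, by \eqref{eq:cond} and $\sigma\le\tau-k$. It is nonnegative at $v=2k+\sigma$, because $\sigma\le2\tau-3k$. So \eqref{eq:phi1} gives $\Delta_Y\le-\beta(2k+\sigma-v)$, which proves \eqref{eq:bigside}. The same bounds hold for $Z$.

There are now three cases.
\begin{enumerate}
\item Some side has more than $\tau$ vertices. Then $\Delta\le0$ by \eqref{eq:bigside}.
\item Both sides have at most $\tau$ vertices and $\rho$ is long. Say $|J|\le|I|$. Then $|Y|+|Z|-|J|>\tau$, so \eqref{eq:phi2} gives $\Delta_Y+\Delta_Z\le\phi(\tau)-\phi(|I|)\le-\beta k$. Again $\Delta\le0$.
\item Both sides have at most $\tau$ vertices and $\rho$ is short. Then $|I|=|J|=k$, and $Y\cap Z$ contains more than $\sigma$ interior vertices. So $|Y|,|Z|\ge k+\sigma$ and $x\ge\sigma+j$. By \eqref{eq:phi1} and \eqref{eq:cond},
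\[
\Delta\le\beta(k-\sigma-j)-\sigma(2\tau-2k-\sigma)\le\beta(k-\sigma-j)-\sigma k\le-\beta j .
\]
\end{enumerate}
In the first two cases $u>\tau\ge\frac32k$. In the third case $u+j\ge2k$ and $2^{\Delta/2}\le\omega_0^{-j}\le K^{-j}$. So in every case $u\ge k$, and \eqref{eq:errval} is at most $(\theta/\omega_0)^kK^{-u/3}$.

Group the ribbons by type and by the image of the frame in $[u]$. For each $u$ there are at most $8^u(k+1)^3$ groups. Lemma~\ref{lem:norm} finishes the proof, since $\sum_{u\ge k}2\cdot8^u(k+1)^3\ell^{6u}K^{-u/3}\le\ell^{-k}$.
\end{proof}

\subsection{Positivity of $M^q$}

\begin{lemma}\label{lem:Mq}
With high probability, for all $0<\theta\le1/K$,
\[
\tfrac12(\theta/\omega_0)^k\,\Pi\preceq D^{-1}M^qD^{-1}\preceq2\,\Pi .
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:factor}, $P_0-M^q$ is a sum over long ribbons that have frames. Lemmas \ref{lem:factor}, \ref{lem:factors} and~\ref{lem:error}, together with \eqref{eq:scaled}, give
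\[
\|D^{-1}M^qD^{-1}-\bar L\Lambda\bar R\|=o\big((\theta/\omega_0)^k\big).
\]
Restrict all matrices to cliques. This respects the product, because the other columns of $\bar L$ vanish. After the restriction, $\bar L$ and $\bar R$ are within $o(1)$ of the identity. So all singular values of $D^{-1}M^qD^{-1}$ lie in $[\frac12(\theta/\omega_0)^k,2]$.

In particular, the restriction of the symmetric matrix $M^q$ is nonsingular for every $q\in(0,q_1]$. As $q\to0$ with $G$ fixed, the matrix with entries $q^{-(|I|+|J|)/2}M^q(I,J)$ tends to the sum of the trivial ribbons. On cliques, this limit is diagonal with positive entries. By continuity the eigenvalues are positive for every $q\in(0,q_1]$.
\end{proof}

\subsection{From $M^q$ to $\cM$}

For $m<d$, define
\begin{equation}\label{eq:cm}
c_m(u)=\frac{(n-u)\,c_{m+1}(u+1)+(u-m)\,c_{m+1}(u)}{\omega-m}.
\end{equation}
If every pair were admissible, $c_m(u)$ would be the coefficient of $\chi_T$ in $y_A$, where $m=|A|$ and $u=|A\cup V(T)|$. All weights in the recursion are nonnegative, so the actual coefficient lies in $[0,c_m(u)]$. It equals $c_m(u)$ if $(B,T)$ is admissible for every $d$-set $B\supseteq A$, and it is zero if there is no admissible $(B,T)$ with $B\supseteq A$. Since $nq_1=4\omega$, we also have
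\begin{equation}\label{eq:cbound}
c_m(u)\le5^kq_1^u\int f\qquad(m\ge k,\ u\le5\ell).
\end{equation}

Define an operator on polynomials in $q$ by $\cA p=nq\,p-\frac{\partial}{\partial q}\big(q(1-q)p\big)$. If $p$ vanishes at both endpoints of the interval, then integration by parts gives
\[
\int q^u\cA p=\int\big((n-u)q^{u+1}+uq^u\big)p .
\]
The polynomial $f$ vanishes there to order $N>d$. Hence \eqref{eq:cm} yields $c_m(u)=\int q^u\prod_{t=m}^{d-1}\frac{\cA-t}{\omega-t}f$. Apply \eqref{eq:vand} with $\xi=\cA$ and $\zeta=\omega$ to get
\begin{equation}\label{eq:mix}
c_{d-j}(u)=\sum_{i=0}^j\binom ji\int q^uf_i,\qquad\text{where }f_0=f,\quad f_i=\frac{\cA-\omega-i+1}{\omega-d+i}\,f_{i-1}.
\end{equation}
The functions $f_i$ are almost nonnegative, as we show in Appendix~\ref{app:density}.

\begin{lemma}\label{lem:density}
For $0\le i\le k$, we have $f_i\ge-4^{k-N}$ on $[q_1/2,q_1]$.
\end{lemma}

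\begin{proof}[Proof of Lemma~\ref{lem:psd}]
All matrices in this proof are restricted to sets of size exactly $k$. Let
\[
\cM^*=\sum_{\rho\text{ proper and short}}c_{|I\cup J|}(|\rho|)\,[\rho]=\sum_{i=0}^k\Gamma_i\circ\int M^qf_i ,
\]
where the second equality is \eqref{eq:mix}. Put $\eta=(K\omega_0)^{-k}\int f$. On the interval we have $\theta\ge1/(2K)$. So by Lemma~\ref{lem:Mq}, the term $i=0$ is at least $2^{-k-1}\eta\,\psi(k)^2\Pi$.

For $i\ge1$, Lemmas \ref{lem:Mq} and~\ref{lem:density} give $\int M^qf_i\succeq-4^{k-N}q_1\psi(k)^2\Pi$. Since $\Gamma_i\circ\Pi=\binom ki\Pi$, these terms together are at least $-2^k4^{k-N}q_1\psi(k)^2\Pi$. We have $\int f\ge q_1/(2N+2)$ and $(K\omega_0)^k\le n^k\le2^N$. Therefore
\[
\cM^*\succeq2^{-k-2}\eta\,\psi(k)^2\,\Pi .
\]

Now expand $\cM$ as a sum over proper ribbons. A ribbon with a nonzero coefficient has a frame, obtained by intersecting with $W$ the three sets that witness admissibility. Short ribbons also have frames. If a ribbon has a good separation $(Y,Z)$, then $(B,T)$ is admissible for every $d$-set $B\supseteq I\cup J$: take $Q=B\cup(Y\cap Z)$, $U_1=Y$ and $U_2=Z$. So a short ribbon with a good separation has the same coefficient in $\cM$ and $\cM^*$.

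It follows that $\cM-\cM^*$ is supported on ribbons of the kind in Lemma~\ref{lem:error}, with coefficients bounded by \eqref{eq:cbound}. That lemma, with $\theta=1/K$, gives
\[
\|\cM-\cM^*\|\le(5/\ell)^k\,\eta\,\psi(k)^2<2^{-k-2}\eta\,\psi(k)^2.\qedhere
\]
\end{proof}

\section{The Matching Upper Bound}\label{sec:upper}

We prove Theorem~\ref{thm:main}(ii), so $1/2\le\kappa\le2/3$. In this section $\lesssim$ hides factors $2^{O(\ell\log\ell)}$. Write $\alpha=\alpha(\delta)$, and put $s_*=1-\sqrt{1-2\kappa+3\kappa^2}\in[0,0.14]$. Direct computation gives
\begin{equation}\label{eq:sstar}
\alpha=\tfrac14(2-3\kappa-s_*)\ge0,\qquad s_*\big(1-\kappa-\tfrac12s_*\big)=\alpha(\kappa+s_*).
\end{equation}
Choose an integer $s\ge0$ within $2$ of $s_*\ell$ such that $k+s$ is even.

Let $\pE$ be any degree $d$ pseudo-expectation, and put $\bar\omega=(\pE X^{k+s})^{1/(k+s)}$. Repeated use of Cauchy--Schwarz gives $|\pE X^m|\le\bar\omega^m$ for $m\le k+s$. So it suffices to bound $\bar\omega$, and we may assume $\bar\omega\ge\ell^3$. Then $|\pE(X)_m-\pE X^m|\le(\bar\omega+m)^m-\bar\omega^m\le\bar\omega^m/2$, and hence
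\begin{equation}\label{eq:em}
\pE\binom Xm\le2\bar\omega^m\quad(m\le k+s),\qquad\pE\binom X{k+s}\gtrsim\bar\omega^{k+s}.
\end{equation}

For a univariate polynomial $p(t)$ of degree at most $d$, let $\nu[p]=\sum_S\pE\,p(X_S)$. The sum is over the $s$-cliques of $G$, and $X_S$ is as in Section~\ref{sec:log}. Let $\ext(A)$ be the number of $s$-cliques in the common neighborhood of $A$. Put
\[
b_m=\nu[(t)_m]=m!\sum_{|A|=m}\ext(A)\,\pE x_A .
\]

\subsection{One of Two Moments Is Large}

\begin{lemma}\label{lem:large}
$\max\{|b_{k-1}|,|b_{2k}|\}\gtrsim\bar\omega^{2k+s}$.
\end{lemma}

\begin{proof}
By the clique constraints and Cauchy--Schwarz,
\[
\bigg(\binom{k+s}s\pE\binom X{k+s}\bigg)^2=\bigg(\sum_S\pE\,x_S\binom{X_S}k\bigg)^2\le\pE\binom Xs\cdot\nu\bigg[\binom tk^2\bigg].
\]
We use the identity
\begin{equation}\label{eq:lin}
(t)_j\,(t-j)_i\,(t-j)_{i'}=\sum_{r\ge0}\binom ir\binom{i'}r\,r!\,(t)_{j+i+i'-r}.
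\end{equation}
With $j=0$ and $i=i'=k$, it combines with \eqref{eq:em} to give $\max_{k\le m\le2k}|b_m|\gtrsim\bar\omega^{2k+s}$.

Let $w_m=\ell^{5m}/m!$. Choose $m\in\{k-1,\dots,2k\}$ to maximize $|b_m|/w_m$, and call the maximum $\gamma>0$. All weights are within $2^{O(\ell\log\ell)}$ of one, so $|b_m|\gtrsim\bar\omega^{2k+s}$. We show that $m$ is $k-1$ or $2k$.

Suppose not, and put $j=2k-m-1$ and $i=k-j\ge1$. The form $(p,p')\mapsto\nu[(t)_j\,p\,p']$ is positive semidefinite on polynomials of degree at most $i$. Indeed, $(X_S)_j$ is $j!$ times a sum of monomials $x_J=x_J^2$ with $|J|=j$.

Apply Cauchy--Schwarz for this form to $(t-j)_i$ and $(t-j)_{i-1}$, and expand using \eqref{eq:lin}. The three leading terms are $b_{m+1}$, $b_m$ and $b_{m-1}$, and every index that occurs is at least $k-1$. The $r$th coefficient is at most $k^{2r}$, while $w_{m'-1}/w_{m'}\le2\ell^{-4}$ for $m'\le2k$. So the other terms total $O(\ell^{-2})\gamma$ times the weight of the leading term. We obtain
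\[
\big(1-O(\ell^{-2})\big)\gamma^2w_m^2\le\big(1+O(\ell^{-2})\big)\gamma^2w_{m+1}w_{m-1}.
\]
This is false for large $n$, because $w_{m+1}w_{m-1}/w_m^2=m/(m+1)\le1-1/(2k)$.
\end{proof}

\subsection{Both Moments Are Small}

\begin{lemma}\label{lem:small}
With high probability, every $\pE$ as above satisfies $|b_{k-1}|,|b_{2k}|\lesssim\bar\omega^kn^{\alpha(k+s)}$.
\end{lemma}

\begin{proof}
By the Chernoff bound and a union bound, with high probability every set of $m\le0.9\ell$ vertices has at most $2n2^{-m}$ common neighbors. For $|A|=k-1$, this and \eqref{eq:sstar} give
\[
\ext(A)\lesssim n^s2^{-ks-s^2/2}\lesssim n^{\alpha(k+s)}.
\]
Since $\pE x_A=\pE x_A^2\ge0$, the bound on $b_{k-1}$ follows from \eqref{eq:em}.

For $b_{2k}$, put $u=2k+s$ and define $H=2^{k-\binom u2}\sum_\rho[\rho]$. The sum is over all ribbons on $u$ vertices, proper or not, that have disjoint ends of size $k$ and contain the order-preserving perfect matching between their ends. If $I\cup J$ is a $2k$-clique, then $H(I,J)=\ext(I\cup J)$. The matrix $(\pE x_Ix_J)_{|I|=|J|=k}$ is positive semidefinite and has trace $\pE\binom Xk$. Therefore
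\[
|b_{2k}|=(k!)^2\Big|\sum_{I,J}H(I,J)\,\pE x_Ix_J\Big|\lesssim\bar\omega^k\|H\| .
\]

Apply Lemma~\ref{lem:norm} with $F$ complete, and write $\varphi(v)=\binom v2-\ell v$. For a cover $(Y,Z)$, put $v=|Y\cup Z|$ and $x=|Y\cap Z|$. Then $\val_F(Y,Z)\le n^u2^{(\varphi(v)+\varphi(x))/2}$.

Since $\ell\le2k\le v\le u$, we have $\varphi(v)\le\varphi(u)$. The matching forces $x\ge k$. By \eqref{eq:sstar} we have $k+u\le2\ell+2$, so convexity gives $\varphi(x)\le\varphi(k)+O(\ell)$. Thus, with high probability,
\[
\|H\|\lesssim2^{(\varphi(k)-\varphi(u))/2}\lesssim2^{(k+s)(2\ell-3k-s)/4}\lesssim n^{\alpha(k+s)}.\qedhere
\]
\end{proof}

Lemmas \ref{lem:large} and~\ref{lem:small} give $\bar\omega^{k+s}\lesssim n^{\alpha(k+s)}$. Since $k+s\ge\ell/2$, we conclude that $\pE X\le\bar\omega\le n^\alpha\ell^{O(1)}$. This proves Theorem~\ref{thm:main}(ii).

\appendix

\section{Deferred Proofs}

\subsection{Separations: Proof of Lemma~\ref{lem:sep}}\label{app:sep}

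Write $\pi_0=(Y,Z)$. Adding $Z$ to the right side identifies the separations of $\rho_Y$ with the separations $\pi\le\pi_0$ of $\rho$, and it preserves their orders. In the same way, the separations of $\rho_Z$ are identified with the separations $\pi\ge\pi_0$. So $\rho_Y$ is left exactly when every $\pi<\pi_0$ has order greater than $|S|$, and $\rho_Z$ is linked exactly when every $\pi\ge\pi_0$ has order at least $|S|$. This proves the forward direction of (a).

Now assume that $\rho_Y$ is left. Every separation $\pi$ of $\rho$ satisfies
\[
\ord(\pi)=\ord(\pi\vee\pi_0)+\ord(\pi\wedge\pi_0)-|S|\ge\ord(\pi\vee\pi_0),
\]
with equality only if $\pi\ge\pi_0$. If $\rho_Z$ is linked, it follows that $\pi_0$ has minimum order and lies below every separation of that order. This completes (a).

If $\rho_Z$ is left and $\ord(\pi)\le|J|$, the same inequality gives $\pi=\pi\vee\pi_0=(W,J)$. So $\rho$ is left. The converse in (b) is immediate from the identification above.

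For (c), an isolated interior vertex of $\rho$ cannot lie in $Y$. Otherwise, removing it from $Y$ and putting it in $Z$ would give a separation $\pi<\pi_0$ of order at most $|S|$. The interior vertices of $\rho$ outside $Y$ are exactly the interior vertices of $\rho_Z$, and they have the same edges in both ribbons. \qed

\subsection{The Densities: Proof of Lemma~\ref{lem:density}}\label{app:density}

We work in the variable $z$, in which $nq=\omega(z+3)$. Put $b(z)=(z+3)(1-q)$, and let primes denote derivatives in $z$. The recursion in \eqref{eq:mix} becomes
\[
f_i=\frac\omega{\omega-d+i}\Big[(z+2)f_{i-1}-\frac{(i-1)f_{i-1}+(bf_{i-1})'}\omega\Big].
\]
Fix $z_0\in[-1,1]$. For $0\le i\le k$, let $\mathbb D_i$ be the closed complex disc of radius $(2k-i)/(200k)$ about $z_0$. By Cauchy's estimate, a function analytic on $\mathbb D_{i-1}$ has derivative on $\mathbb D_i$ at most $200k$ times its supremum on $\mathbb D_{i-1}$. Recall that $\omega\ge K/4$.

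Suppose first that $|z_0|\ge0.9$. On $\mathbb D_0$ we have $|1-z^2|\le1/4$ and $|z+2|\le3.01$. The recursion gives $\sup_{\mathbb D_i}|f_i|\le4\sup_{\mathbb D_{i-1}}|f_{i-1}|$. Hence $|f_i(z_0)|\le4^{i-N}$.

Suppose now that $|z_0|<0.9$. On $\mathbb D_0$ we have $|1-z^2|\ge0.1$ and $|z+2|\ge1$. Write
\[
f_i=f\cdot(z+2)^i\,h_i\prod_{t=1}^i\frac\omega{\omega-d+t}.
\]
Then $h_0=1$ and
\[
h_i-h_{i-1}=-\frac1{\omega(z+2)}\Big[(i-1)h_{i-1}+(bh_{i-1})'+bh_{i-1}\Big(\frac{i-1}{z+2}-\frac{2Nz}{1-z^2}\Big)\Big].
\]
So $\sup_{\mathbb D_i}|h_i-h_{i-1}|\le O(N/\omega)\sup_{\mathbb D_{i-1}}|h_{i-1}|$. Since $kN/\omega=o(1)$, we get $h_i(z_0)=1+o(1)$, and therefore $f_i(z_0)>0$. \qed

\section{Spectral Norms: Proof of Lemma~\ref{lem:norm}}\label{app:norm}

Let $A$ be the matrix in the lemma, and put $p=\lceil\ell^3\rceil$. A term of $\Tr(AA^\top)^p$ is a list of $2p$ strings, with every second string read backwards. We regard it as a list of $2pt$ ribbons. Its expectation is zero unless every edge occurs an even number of times, and it is at most one in absolute value. The \emph{skeleton} of the term is its list of triples $(I,J,W)$. The skeleton determines the copy of $F_i$ at each position.

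\paragraph{One skeleton.}
Fix a skeleton that carries a term with nonzero expectation. Let $V$ be its number of distinct vertices. For a pair $e$, let $m_e$ be the number of positions whose copy of $F_i$ contains $e$. The number of ways to choose the edge sets so that every edge occurs an even number of times is at most $2^m$, where
\[
m=\sum_{e:\,m_e\ge1}(m_e-1).
\]
At each position, let $Y$ be the set of its vertices that occur at an earlier position, and let $Z$ be the set of those that occur at a later one. A vertex is counted by $u_i-|Y|$ only at its first occurrence. Every occurrence of a pair $e$ after the first lies inside $Y$. Summing over positions, and arguing symmetrically for $Z$, we get
\[
V=\sum(u_i-|Y|)=\sum(u_i-|Z|),\qquad m\le\sum e_{F_i}(Y),\qquad m\le\sum e_{F_i}(Z).
\]
Hence $n^V2^m\le\prod\val_{F_i}(Y,Z)$.

In a term with nonzero expectation, each edge occurs again at an earlier or a later position, so it lies inside $Y$ or inside $Z$. Consecutive ribbons share an end. Thus, except at the first and last positions, $(Y,Z)$ is a compatible cover if the string is read forwards, and $(Z,Y)$ is one if it is read backwards. At each of the two exceptional positions, adding the outer end to the empty side gives a compatible cover. This lowers $\val$ by a factor of at most $n^{5\ell/2}$. So the skeleton contributes at most
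\[
n^{-V}\,n^{5\ell}\prod_{i=1}^tv_i^{2p}.
\]

\paragraph{Summing over skeletons.}
We bound the sum of $n^{-V}$ over all skeletons by revealing the positions in order. The choices for the first end have total weight at most one. Given the incoming end, a position is determined by naming its $u_i-r_i$ vertices outside $I\cap J$, in a fixed order of roles. Each named vertex is either new, with at most $n$ choices of weight $1/n$, or already seen, with at most $10pt\ell$ choices. As $1+10pt\ell\le\ell^6$, we obtain
\[
\mathbb E\,\|A\|^{2p}\le n^{5\ell}\Big(\prod_{i=1}^t\ell^{6(u_i-r_i)}v_i\Big)^{2p}.
\]
By Markov's inequality, the bound in the lemma fails with probability at most $n^{5\ell}4^{-p}\le2^{-\ell^3}$. \qed

\end{document}
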